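# Forecasting noisy systems under decay of correlations: a sharp capacity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the forecasting of a stationary system observed through a noisy sensor, when the dynamics, the sensor and the state space are unknown. The benchmark is the Bayes forecaster, which knows the system and uses the whole past. Consider hidden Markov systems with any number of states, whose correlations at lag $r$ are at most $Ke^{-\gamma r}$, and sensors of Shannon capacity $\mathsf C$. We prove that the minimax excess logarithmic risk tends to $(\mathsf C-2\gamma)_+$ as the sample size and then $K$ grow. When $\mathsf C<2\gamma$ and the noise is nondegenerate, the risk decays at a polynomial rate that does not depend on the state space. For deterministic expanding maps, a polynomial rate holds at every noise level. On finite alphabets, polynomial rates are attained in nearly linear time.

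## 1 Introduction

Forecasting a hidden system from one noisy trajectory is a basic task in sequence modelling and in the statistics of dynamical systems. See, for instance, [10], [19], [6] for hidden Markov models, and [20], [7] and the review [13] for deterministic dynamics. Fast decay of correlations is the usual reason why one trajectory suffices to learn a predictor based on a fixed number of lags. Much less is known when the benchmark may use the entire past.

Let $(Z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a space $\mathcal Z$. The deterministic case $Z_{t+1}=F(Z_t)$ is included. Given the states, the observations $Y_t$ are independent, and $Y_t$ has density $g_{Z_t}$. We call the chain together with the map $z\mapsto g_z$ a *system*. The learner knows a set $\mathcal G$ that contains every $g_z$. A forecaster maps $Y_1,\dots,Y_n$ to a density $\widehat p_n$, and its excess risk is
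$$
\mathcal E(\widehat p_n)=\mathbb E\log\frac{p(Y_{n+1}\mid Y_1,\dots,Y_n)}{\widehat p_n(Y_{n+1})}.
\tag{1.1}
$$
For a class $\mathcal M$ of systems, set $R_n(\mathcal M)=\inf_{\widehat p_n}\sup_{\mathcal M}\mathcal E(\widehat p_n)$. We ask when decay of correlations makes $R_n$ tend to zero, with no bound on the size of $\mathcal Z$.

For models with $S$ states, Sharan, Kakade, Liang and Valiant [19] showed that the best predictor with $m$ lags has average excess risk at most $(\log S)/m$. Han, Jiang and Wu [6] obtained a risk of order $S^2/n$, up to a logarithm, for a fixed alphabet. Han, Jana and Wu [5] studied the effect of a spectral gap when the states are observed. These bounds grow with $S$. Spectral methods [10] and observability conditions [3] require at least as many observation values as states. Classical bounds on filter stability [1] use lower bounds on transition probabilities, which are not uniform over large sparse chains. In [18], rapid mixing on graphs whose degree far exceeds the alphabet size is used to show that the parameters are hard to learn.

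For deterministic systems, the state often cannot be recovered under Gaussian noise [11]. Steinwart and Anghel [20] proved that the best forecaster based on the present noisy observation can be learned consistently, and rates were given in [7]. These results do not concern the benchmark (1.1).

To our knowledge, the question above has remained open. We obtain the following results.

1. **An exact threshold.** If square-integrable observables decorrelate at exponential rate $\gamma$ and $\mathcal G$ has capacity $\mathsf C$, the limiting minimax risk is $(\mathsf C-2\gamma)_+$. In particular, uniformly consistent forecasting is possible for every prefactor $K$ if and only if $\mathsf C\le2\gamma$.
2. **Polynomial rates.** With nondegenerate noise, $R_n\lesssim n^{-\zeta}$ throughout the region $\mathsf C<2\gamma$. The same holds at every noise level for deterministic expanding maps with Lipschitz sensors. We do not determine the best exponent $\zeta$.
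3. **A fast forecaster.** On a finite alphabet, a polynomial rate is attained with $O(n\log n)$ arithmetic operations, however many states there are.

Section 2 fixes the notation and assumptions, and Section 3 presents the forecaster and two general bounds. Hidden Markov systems are treated in Section 4 and deterministic systems in Section 5. Section 6 describes the fast forecaster. All proofs are in Section 7.

## 2 Notations and assumptions

All spaces are standard Borel, and $(z,y)\mapsto g_z(y)$ is measurable. Observations lie in a space $\mathcal Y$ with a reference probability measure $q$. Densities on $\mathcal Y^r$ are taken with respect to $q^{\otimes r}$, which we write as $dy$. We use $\mathrm{KL}$ for relative entropy and $I$ for mutual information, both in nats. The notation $x\lesssim x'$ means that $x$ is at most a constant times $x'$. The constant may depend on $\mathcal G$ and on the constants in the assumptions, but not on $n$ or on the system.

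We consider two conditions on the sensors, with constants $B\ge2$ and $b>0$.

**(A1)** Every $g\in\mathcal G$ satisfies $\int g^2dy\le B$. For each $\delta\in(0,1]$, the set $\mathcal G$ contains a $\delta$-net in $L^1(q)$ with at most $\exp(B\delta^{-b})$ elements.

**(A2)** There is a density $g_\circ$ such that $g\ge g_\circ/B$ for all $g\in\mathcal G$.

Condition (A1) always holds on a finite alphabet with $q$ uniform, and (A2) then holds if the emission probabilities are bounded below. Both hold for a signal in $[-1,1]$ with additive Gaussian noise. They also allow an unknown noise density $\psi$, for example any $\psi$ such that $\log\psi$ is $L$-Lipschitz and $\psi(x)\le Le^{-|x|/L}$.

For a finitely supported probability $\pi$ on $\mathcal G$, let $g_\pi=\sum_g\pi(g)g$. The *capacity* of $\mathcal G$ is
$$
\mathsf C=\sup_\pi I(\pi),\qquad I(\pi)=\sum_g\pi(g)\,\mathrm{KL}(g\|g_\pi).
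$$
Under (A1), $\mathsf C\le\log B$.

Let $\mu$ be the law of $Z_0$ and $p_r$ the density of $(Y_1,\dots,Y_r)$. Let $\lambda$ be a $\sigma$-finite measure on $\mathcal Z$ such that $\mu=\varphi\lambda$ and one step of the chain maps each $\lambda$-density $f$ to a $\lambda$-density $Pf$. The choice $\lambda=\mu$, $\varphi=1$ is always possible. For $f\in L^1(\lambda)$, define
$$
\Pi f=\varphi\int f\,d\lambda,\qquad T_yf=P\big(g_{\cdot}(y)f\big),\qquad T_{(y_1,\dots,y_r)}=T_{y_r}\cdots T_{y_1}.
$$
Then $(y,z)\mapsto T_y\varphi(z)$ is the density of $(Y_1,\dots,Y_r,Z_{r+1})$, and
$$
p_r(y)=\int T_y\varphi\,d\lambda,\qquad \int_{\mathcal Y^r}\|T_yf\|_1\,dy\le\|f\|_1.
\tag{2.1}
$$

**Definition 2.1.** Let $H\ge1$ and $\theta\in(0,1)$. A system is *$(H,\theta)$-regular* if, for some such $\lambda$, there is a lower semicontinuous norm $\|\cdot\|$ on $L^1(\lambda)$, allowed to be infinite, such that $\|\varphi\|\le H$ and, for all $f$ and all $r\ge1$,
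$$
\|P^rf-\Pi f\|_1\le H\theta^r\|f\|,
\tag{2.2}
$$
$$
\int_{\mathcal Y^r}\|T_yf\|\,dy\le H\theta^r\|f\|+H\|f\|_1.
\tag{2.3}
$$

Regularity is an intermediate property. We derive it from assumptions on the dynamics in Sections 4 and 5.

## 3 Block forecasters

Let $m\le n$, and let $\mathcal N$ be a finite set of densities on $\mathcal Y^m$ that are bounded away from zero. Set $n_0=m\lfloor n/m\rfloor$ and
$$
Q=\frac1{|\mathcal N|}\sum_{v\in\mathcal N}v^{\otimes n_0/m}.
$$
Let $Q_t$ be the conditional density, under $Q$, of the $t$-th coordinate given the preceding ones. The block forecaster is
$$
\widehat p_n(y)=\frac1{n_0}\sum_{t=1}^{n_0}Q_t(y\mid Y_{n-t+2},\dots,Y_n).
\tag{3.1}
$$
This way of averaging a mixture follows [21] and [6]. As in [19] and [6], the cost of finite memory is a mutual information, here
$$
J_m=I(Y_1,\dots,Y_m;Z_{m+1}).
$$

**Theorem 3.1.** *Under (A1), for every system, the forecaster (3.1) satisfies*
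$$
\mathcal E(\widehat p_n)\le\frac{J_m+\min_{v\in\mathcal N}\mathrm{KL}(p_m\|v)}{m}+\frac{2\log|\mathcal N|}{n}.
$$

A generic density on $\mathcal Y^m$ has exponentially many parameters, which limits $m$ to the order of $\log n$. For regular systems, we show that windows of length $O(\log m)$ determine $p_m$ accurately. This allows $m$ to be a power of $n$.

**Theorem 3.2.** *Assume (A1) and (A2), and let $\mathcal M$ be the class of $(H,\theta)$-regular systems. There is $\zeta=\zeta(B,b,H,\theta)>0$ such that $R_n(\mathcal M)\lesssim n^{-\zeta}$.*

## 4 Hidden Markov systems

For $K\ge1$ and $\gamma>0$, let $\mathcal M(K,\gamma)$ be the class of systems, on arbitrary state spaces, that satisfy the following covariance inequality.

**(A3)** For all $f,f'\in L^2(\mu)$ and all $r\ge1$,
$$
|\mathrm{Cov}(f(Z_0),f'(Z_r))|\le Ke^{-\gamma r}\|f\|_2\|f'\|_2.
$$

**Theorem 4.1.** *Assume (A1). For every $K\ge1$,*
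$$
\limsup_{n\to\infty}R_n(\mathcal M(K,\gamma))\le(\mathsf C-2\gamma)_+.
\tag{4.1}
$$
*Moreover,*
$$
\lim_{K\to\infty}\ \liminf_{n\to\infty}R_n(\mathcal M(K,\gamma))=(\mathsf C-2\gamma)_+.
\tag{4.2}
$$
*The lower bound in (4.2) already holds for finite-state systems.*

The formula expresses a balance. An observation adds at most $\mathsf C$ nats of information about the state. When this information is large, the dynamics removes about $2\gamma$ nats per step. If $\mathsf C>2\gamma$, a forecaster that knows the system can accumulate information about a state space that is too large for a learner to explore.

**Theorem 4.2.** *Assume (A1) and $\mathsf C<2\gamma$. All systems in $\mathcal M(K,\gamma)$ are $(H,\theta)$-regular, with $H$ and $\theta$ depending only on $\mathcal G,K,\gamma$. If (A2) also holds, there is $\zeta>0$ such that*
$$
R_n(\mathcal M(K,\gamma))\lesssim n^{-\zeta}.
$$

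**Remark 4.3.** If $\mathcal G$ consists of all laws on a finite alphabet, then $\mathsf C=\log|\mathcal Y|$. The condition for uniform consistency becomes $|\mathcal Y|e^{-2\gamma}\le1$. For binary observations, the critical decay of correlations is therefore $2^{-r/2}$.

For a signal in $[-1,1]$ with $\mathcal N(0,\sigma^2)$ noise, $\mathsf C\le\frac12\log(1+\sigma^{-2})$. The rate is then polynomial whenever $1+\sigma^{-2}<e^{4\gamma}$.

**Remark 4.4.** The upper bounds extend to other losses by Pinsker's inequality. If $|\phi|\le1$, the mean squared distance between $\int\phi\,\widehat p_n\,dy$ and $\mathbb E[\phi(Y_{n+1})\mid Y_1,\dots,Y_n]$ is at most $2\mathcal E(\widehat p_n)$.

## 5 Deterministic expanding systems

Let $\mathcal Z=[0,1]^d$, let $\lambda$ be Lebesgue measure, and let $Z_{t+1}=F(Z_t)$ for a nonsingular map $F$. Then $P$ is the transfer operator of $F$. Condition (A3) cannot hold, and correlations are measured against functions of bounded variation instead. Extending $f$ by zero, define its variation by
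$$
V(f)=\sum_{i=1}^d\lim_{t\to0}\frac{\|f(\cdot+t\mathbf e_i)-f\|_1}{|t|}.
$$
For $K\ge1$ and $\theta\in(0,1)$, let $\mathcal D(K,\theta)$ be the class of systems that satisfy the following condition.

**(A4)** The invariant density has $V(\varphi)<\infty$, and $\|g_z-g_{z'}\|_1\le K|z-z'|$ for all $z,z'$. For all $f$ and all $r\ge1$,
$$
V(Pf)\le\theta V(f)+K\|f\|_1,\qquad \|P^rf-\Pi f\|_1\le K\theta^r\big(\|f\|_1+V(f)\big).
$$

The two displayed inequalities are the Lasota–Yorke inequality and exponential decay of correlations. They hold for a piecewise $C^2$ interval map with finitely many branches and $\inf|F'|>2$, provided that its absolutely continuous invariant law is unique and mixing [12], [9].

**Theorem 5.1.** *All systems in $\mathcal D(K,\theta)$ are $(H,\theta)$-regular, with $H$ depending only on $d,K,\theta$. Under (A1) and (A2), whatever the capacity, there is $\zeta>0$ such that*
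$$
R_n(\mathcal D(K,\theta))\lesssim n^{-\zeta}.
$$

**Remark 5.2.** Lipschitz dynamics and decay of correlations for Lipschitz functions, the assumptions on the dynamics in [20], do not suffice for the benchmark (1.1). Take $\mathcal G=\{\mathcal N(\pm1,\sigma^2)\}$ and $2\gamma<\mathsf C$. For a system in $\mathcal M(K,\gamma)$, let $X_t=\pm1$ be the mean of $g_{Z_t}$, and set $\widetilde Z_t=\sum_{j\ge0}2\cdot3^{-j-1}X_{t+j}$.

This is an orbit of a fixed Lipschitz map of a Cantor set, and $X_t$ is a Lipschitz function of $\widetilde Z_t$. Truncating the series at $j=r/2$ shows that Lipschitz correlations are $O(3^{-r/2}+Ke^{-\gamma r/2})$. By Theorem 4.1, the minimax risk over these deterministic systems stays bounded away from zero when $K$ is large.

## 6 A fast forecaster for finite alphabets

Assume (A2) and fix $(H,\theta)$. Let $r$ be the smallest positive integer with $H(4H+1)\theta^r\le1/2$, and set
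$$
\eta=B^{-r},\qquad\kappa=1-\eta/2,\qquad h=\eta\,g_\circ^{\otimes r}.
\tag{6.1}
$$
We use formal series $x=(x_j)_{j\ge0}$, where $x_j$ is an integrable function of $j$ consecutive blocks of length $r$. The product is concatenation:
$$
(xx')_j=\sum_{i=0}^jx_i\otimes x'_{j-i}.
$$
The function $h$ is regarded as a series concentrated in degree one.

Now let $\mathcal Y$ be finite, with $|\mathcal Y|\ge2$ and $q$ uniform. For large $n$, put
$$
k=\Big\lfloor\frac{\log n}{4r\log|\mathcal Y|}\Big\rfloor,\qquad N=\big\lceil\min(n^{1/10},\kappa^{-k/2})\big\rceil,\qquad m=Nr.
$$

1. Let $\widehat u_k$ be the empirical density of the windows of length $kr$ in $Y_1,\dots,Y_{\lfloor n/2\rfloor}$. For $j<k$, let $\widehat u_j$ be its marginal on the first $j$ blocks, with $\widehat u_0=1$.
2. Solve $\widehat a=\widehat u-\widehat uh\widehat a$ recursively in degrees $0,\dots,k$. Set $\widehat a_j=0$ for $j>k$.
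3. Define $\widetilde u$ recursively by $\widetilde u=\widehat a+\widehat ah\widetilde u$.
4. Let $v$ be the density proportional to $y\mapsto|\widetilde u_N(Y_{n-m+2},\dots,Y_n,y)|$, or $v=1$ if this function vanishes. Output $\widehat p_n=(1-1/m)v+1/m$.

**Theorem 6.1.** *Let $\mathcal Y$ be finite and assume (A1) and (A2). This forecaster uses $O(n\log n)$ arithmetic operations. For some $\zeta>0$, it satisfies $\mathcal E(\widehat p_n)\lesssim n^{-\zeta}$ for all $(H,\theta)$-regular systems, and in particular for the classes of Theorems 4.2 and 5.1.*

## 7 Proofs of the main results

### 7.1 Preliminary lemmas

Given any states and any other observations, the conditional density of $r$ observations is a mixture of products of elements of $\mathcal G$. By (A1), its squared $L^2$ norm is at most $B^r$. By Jensen's inequality, its relative entropy from the constant density is at most $r\log B$. We use these facts repeatedly.

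**Lemma 7.1.** *Let $u,v$ be densities with respect to a probability measure. Then*
$$
\mathrm{KL}(u\|v)\le\int|u-v|\big(1+\log_+(u/v)\big).
\tag{7.1}
$$
*If $\int u^2\le B^m$ and $\|u-v\|_1\le1/m$, then $v^{(m)}=(1-1/m)v+1/m$ satisfies*
$$
\mathrm{KL}(u\|v^{(m)})\le B_0:=3\log B+5.
$$

*Proof.* The first claim follows from $x\log x-x+1\le|x-1|(1+\log_+x)$.

For the second, $\|u-v^{(m)}\|_1\le3/m$. The logarithm in (7.1) contributes only where $u>v^{(m)}$. There $|u-v^{(m)}|\le u$ and
$$
\log(u/v^{(m)})\le\log(m^2B^m)+u/(mB^m).
$$
The divergence is thus at most $\frac3m(1+2\log m+m\log B)+\frac1m\le B_0$. ∎

**Lemma 7.2.** *Under (A1), for $\ell\ge1$ and $\delta\in(0,1]$, there is a set of densities on $\mathcal Y^\ell$, of log-cardinality at most*
$$
\lceil4B^\ell/\delta^2\rceil\,\ell B(2\ell/\delta)^b,
$$
*which approximates the density $p_\ell$ of every system to within $\delta$ in $L^1$.*

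*Proof.* We use Maurey's sampling argument [15]. We have $p_\ell=\mathbb E[g_{Z_1}\otimes\dots\otimes g_{Z_\ell}]$. An average of $s=\lceil4B^\ell/\delta^2\rceil$ independent copies of this product has expected squared $L^2$ error at most $B^\ell/s$. Some such average is therefore within $\delta/2$ of $p_\ell$ in $L^1$. Replace each of its $s\ell$ factors by the nearest element of a $\delta/(2\ell)$-net of $\mathcal G$. ∎

### 7.2 Proof of Theorem 3.1

Set $L_j=\mathbb E\log p_j(Y_1,\dots,Y_j)$, with $L_0=0$, and $e_j=L_j-L_{j-1}$. These numbers are finite. By stationarity, $e_{j+1}-e_j=I(Y_{j+1};Y_1\mid Y_2,\dots,Y_j)\ge0$. Hence
$$
me_{n+1}-L_m\le L_{n+m}-L_n-L_m=I(Y_1,\dots,Y_m;Y_{m+1},\dots,Y_{m+n})\le J_m,
\tag{7.2}
$$
where the last step is the data processing inequality.

By concavity of the logarithm and stationarity, for each $v\in\mathcal N$,
$$
\mathbb E\log\widehat p_n(Y_{n+1})\ge\frac{\mathbb E\log Q(Y_1,\dots,Y_{n_0})}{n_0}\ge\frac{L_m-\mathrm{KL}(p_m\|v)}m-\frac{\log|\mathcal N|}{n_0}.
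$$
Since $\mathcal E(\widehat p_n)=e_{n+1}-\mathbb E\log\widehat p_n(Y_{n+1})$ and $n_0\ge n/2$, the result follows from (7.2). ∎

### 7.3 Proof of Theorem 3.2

**Step 1: the memory term.** For $j,s\ge1$, the density of $(Y_1,\dots,Y_j,Z_{j+s+1})$ is $P^sT_y\varphi$. By (2.2) and (2.3),
$$
\int_{\mathcal Y^j}\|P^sT_y\varphi-p_j(y)\varphi\|_1\,dy\le2H^3\theta^s.
\tag{7.3}
$$
For $m\ge2$, choose $s\lesssim\log m$ such that the right side is at most $1/m$. If $s\ge m$, then $J_m\le s\log B$. Otherwise, the chain rule gives
$$
J_m\le I(Y_1,\dots,Y_{m-s};Z_{m+1})+s\log B.
$$
Let $u$ be the joint density of $(Y_1,\dots,Y_{m-s},Z_{m+1})$ with respect to $q^{\otimes(m-s)}\otimes\mu$. The last mutual information is at most $\mathrm{KL}(u\|v)$ for every density $v$ that depends on $y$ alone. By (7.3) and Lemma 7.1, it is at most $B_0$. Thus
$$
J_m\lesssim\log m.
\tag{7.4}
$$

**Step 2: removing a rank-one term.** This step combines splitting [14] with a weighted norm as in [4]. Take $r,\eta,\kappa,h$ from (6.1), and for $y\in\mathcal Y^r$ set
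$$
U_y=T_y-h(y)\Pi.
$$
By (A2), the operator $T_y-h(y)P^r$ is positive. Applied to $f\ge0$ and integrated over $y$ and $z$, it gives $(1-\eta)\int f\,d\lambda$. Writing $U_y=(T_y-h(y)P^r)+h(y)(P^r-\Pi)$ and using (2.2), we get
$$
\int\|U_yf\|_1\,dy\le(1-\eta)\|f\|_1+\eta H\theta^r\|f\|.
$$
From (2.3) and $\|\varphi\|\le H$, we also get
$$
\int\|U_yf\|\,dy\le2H\|f\|_1+H\theta^r\|f\|.
$$
Put $\beta=\eta/(4H)$ and $\|f\|_*=\|f\|_1+\beta\|f\|$. The two bounds give
$$
\int\|U_yf\|_*\,dy\le(1-\eta/2)\|f\|_1+H(4H+1)\theta^r\beta\|f\|\le\kappa\|f\|_*.
$$
For blocks $y_1,\dots,y_j\in\mathcal Y^r$, define $a_j(y_1,\dots,y_j)=\int U_{y_j}\cdots U_{y_1}\varphi\,d\lambda$, with $a_0=1$. Since $\|\varphi\|_*\le2$,
$$
\|a_j\|_1\le2\kappa^j.
\tag{7.5}
$$

**Step 3: short windows determine long blocks.** We use the formal series of Section 6, which make sense for any $\mathcal Y$. Let $u_j=p_{jr}$, with $u_0=1$. Substitute $T_y=U_y+h(y)\Pi$ in (2.1) and expand. Group the terms by the first occurrence of $\Pi$, or by the last. This gives two renewal equations, similar to those of [17]:
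$$
u=a+ahu=a+uha.
$$
Let $u',a'$ come from a second regular system. The function $h$ is the same for both systems. Multiplying out and using the renewal equations gives
$$
u-u'=(1+uh)(a-a')(1+hu'),
\tag{7.6}
$$
$$
a-a'=(1-ah)(u-u')(1-ha').
\tag{7.7}
$$
Indeed, the right side of (7.6) equals $u(1+hu')-(1+uh)u'$, and that of (7.7) equals $a(1-ha')-(1-ah)a'$.

Every component of $1+uh$ and of $1+hu'$ has $L^1$ norm at most one. Since $a_0=a_0'$, (7.6) yields, for every $N\ge1$,
$$
\|u_N-u_N'\|_1\le N\sum_{j\ge1}\|a_j-a_j'\|_1.
$$
By (7.5), the norms of the components of $1-ah$ sum to at most $1+2\eta/(1-\kappa)=5$, and likewise for $1-ha'$. Thus (7.7) yields, for every $k\ge1$,
$$
\sum_{j\le k}\|a_j-a'_j\|_1\le25\sum_{j\le k}\|u_j-u'_j\|_1\le25k\|u_k-u_k'\|_1.
$$
The last step holds because $u_j$ is a marginal of $u_k$. Using (7.5) for $j>k$, we conclude that
$$
\|p_{Nr}-p'_{Nr}\|_1\le N\big(25k\|p_{kr}-p'_{kr}\|_1+8\kappa^k/\eta\big).
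\tag{7.8}
$$

**Step 4: the net.** Let $m=Nr$ be large and $k=\lceil3\log m/\log(1/\kappa)\rceil$. Apply Lemma 7.2 with $\ell=kr$ and $\delta=m^{-3}$. The resulting net has log-cardinality at most $m^A$, where $A=A(B,b,H,\theta)$.

Group the regular systems according to the element of the net nearest to $p_{kr}$, and choose one system from each nonempty group. By (7.8), two systems in the same group satisfy
$$
\|p_m-p'_m\|_1\le m^{-2}(50k+8/\eta)\le1/m.
$$
Let $\mathcal N$ consist of the smoothed densities $(p_m')^{(m)}$ of the chosen systems. Theorem 3.1, Lemma 7.1 and (7.4) give
$$
\mathcal E(\widehat p_n)\lesssim\frac{\log m}m+\frac{m^A}n.
$$
Taking $m$ of order $n^{1/(A+1)}$ proves the theorem for any $\zeta<1/(A+1)$. Bounded values of $n$ are covered by $\widehat p_n=1$, whose excess risk is at most $\log B$. ∎

### 7.4 Proof of Theorem 4.1

Throughout, $\lambda=\mu$ and $\varphi=1$. The upper bound rests on the next lemma. Its first step is a version of the redundancy–capacity theorem [8]. Its second step is related to the principle, familiar in pseudorandomness [16], that a step of an expander walk restores Rényi entropy.

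**Lemma 7.3.** *Assume (A1) and let $\varepsilon>0$. There is $\alpha\in(1,2)$, depending only on $\mathcal G$ and $\varepsilon$, such that, with $\nu=1-1/\alpha$, every system in $\mathcal M(K,\gamma)$ satisfies*
$$
\int_{\mathcal Y^r}\|T_yf\|_\alpha\,dy\le e^{\nu r(\mathsf C+\varepsilon)}\big(\|f\|_1+2Ke^{-2\gamma\nu r}\|f\|_\alpha\big)
\tag{7.9}
$$
*for all $f\in L^\alpha(\mu)$ and all $r\ge1$.*

*Proof.* **Step 1.** We find $\alpha$ and a positive density $w$ such that
$$
\int g^\alpha w^{1-\alpha}dy\le e^{(\alpha-1)(\mathsf C+\varepsilon)}\qquad\text{for all }g\in\mathcal G.
\tag{7.10}
$$
Take $s\in(0,1)$, set $t=s^2$, and choose $\pi$ with $I(\pi)\ge\mathsf C-t^2$. For $g\in\mathcal G$, let $v=(1-t)g_\pi+tg$. The density $g_\pi$ minimizes the $\pi$-average of $\mathrm{KL}(\cdot\|v')$ over densities $v'$. Hence
$$
\mathsf C\ge I\big((1-t)\pi+t\delta_g\big)\ge(1-t)I(\pi)+t\,\mathrm{KL}(g\|v),
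$$
and so $\mathrm{KL}(g\|v)\le\mathsf C+t$.

Set $w=(1-s)g_\pi+s$. Then $v/w\le(1-s)^{-1}+sg$. For small $s$, Jensen's inequality gives
$$
\mathrm{KL}(g\|w)\le\mathsf C+s^2+\log\big((1-s)^{-1}+sB\big)\le\mathsf C+\varepsilon/2.
$$
Under the density $g$, the variable $\Lambda=\log(g/w)$ satisfies $\mathbb Ee^{|\Lambda|}\le1+B/s$. For $0\le x\le1$, we have $e^{x\Lambda}\le1+x\Lambda+x^2e^{|\Lambda|}$. Choosing $x=\alpha-1$ so small that $x(1+B/s)\le\varepsilon/2$ proves (7.10).

**Step 2.** Write $G_y=\prod_{t=1}^rg_{Z_t}(y_t)$ and $W=w^{\otimes r}$. By the Markov property,
$$
T_yf(Z_{r+1})=\mathbb E[f(Z_1)G_y\mid Z_{r+1}].
$$
The conditional Hölder inequality gives
$$
|T_yf(Z_{r+1})|^\alpha\le\big(P^r|f|(Z_{r+1})\big)^{\alpha-1}\,\mathbb E\big[|f(Z_1)|G_y^\alpha\mid Z_{r+1}\big].
$$
Multiply by $W(y)^{1-\alpha}$, integrate over $y$ using (7.10), and take expectations. This gives
$$
\int\|T_yf\|_\alpha^\alpha\,W(y)^{1-\alpha}dy\le e^{(\alpha-1)r(\mathsf C+\varepsilon)}\big\|P^r|f|\big\|_\alpha^\alpha.
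$$
By Jensen's inequality for the probability measure $W(y)\,dy$,
$$
\int\|T_yf\|_\alpha\,dy\le e^{\nu r(\mathsf C+\varepsilon)}\big\|P^r|f|\big\|_\alpha.
$$
The operator $P^r-\Pi$ has norm at most $2$ on $L^1(\mu)$. By (A3), it has norm at most $Ke^{-\gamma r}$ on $L^2(\mu)$. The Riesz–Thorin theorem gives
$$
\|P^r-\Pi\|_{\alpha\to\alpha}\le2^{1-2\nu}(Ke^{-\gamma r})^{2\nu}\le2Ke^{-2\gamma\nu r}.
\tag{7.11}
$$
Since $\|\Pi|f|\|_\alpha=\|f\|_1$, inequality (7.9) follows. ∎

**Upper bound.** Put $\Delta=(\mathsf C-2\gamma)_+$, fix $\varepsilon>0$, and choose $r$ with $2K\le e^{\nu r\varepsilon}$. Let $A_j=\int_{\mathcal Y^{jr}}\|T_y1\|_\alpha\,dy$, with $A_0=1$. By (7.9) and (2.1),
$$
A_{j+1}\le e^{\nu r(\mathsf C+\varepsilon)}+e^{\nu r(\Delta+2\varepsilon)}A_j.
$$
Therefore
$$
A_j\le\big(1+je^{\nu r(\mathsf C+\varepsilon)}\big)e^{\nu jr(\Delta+2\varepsilon)}.
$$
For $m=jr$, the posterior $\mu$-density of $Z_{m+1}$ given the observations $y\in\mathcal Y^m$ is $f_y=T_y1/p_m(y)$. Two applications of Jensen's inequality give
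$$
J_m=\int p_m(y)\int f_y\log f_y\,d\mu\,dy\le\frac1\nu\int p_m(y)\log\|f_y\|_\alpha\,dy\le\frac{\log A_j}\nu.
$$
Thus $J_m/m\le\Delta+2\varepsilon+o(1)$ as $j\to\infty$, uniformly over $\mathcal M(K,\gamma)$.

For fixed $m$, Lemmas 7.1 and 7.2 provide a finite set $\mathcal N$ with $\min_{v\in\mathcal N}\mathrm{KL}(p_m\|v)\le B_0$ for all systems. In Theorem 3.1, let $n\to\infty$, then $j\to\infty$, and finally $\varepsilon\to0$. This proves (4.1).

**Lower bound.** We may assume $\mathsf C>2\gamma$. We build a large chain that satisfies (A3) and has entropy rate close to $2\gamma$. We then label its states at random, as in Shannon's random coding argument. Fix $\varepsilon>0$.

*The graph.* For an integer $\ell$, let $D$ be the smallest even integer with $D\ge9e^{2\gamma\ell}$, and let $\rho=e^{-\gamma\ell}$. Choose $\ell$ so large that
$$
\frac{\log D}\ell\le2\gamma+\varepsilon,\qquad\frac{\rho\log B}{1-\rho}\le\varepsilon.
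$$
Friedman's theorem [2] concerns the $D$-regular multigraph generated by $D/2$ independent uniform permutations, for a fixed even $D\ge4$. For each $\delta>0$, all its nontrivial eigenvalues have modulus at most $2\sqrt{D-1}+\delta$, with probability tending to one as the number of vertices grows.

Consequently, for all large $n$, there is a symmetric stochastic matrix $\Gamma$ on $n^2$ vertices with at most $D$ nonzero entries in each row. Its norm on mean-zero functions is at most $3/\sqrt D\le\rho$.

*The chain.* Fix $s\in(0,1)$ and an integer $M\ge\ell$. A clock $\tau_t\in\{0,\dots,M\}$ is reset to $0$ with probability $s$. Otherwise, $\tau_{t+1}=\min(\tau_t+1,M)$. Call a time $t$ *active* if $\tau_t=M$ or $\ell$ divides $\tau_t$. Any $\ell$ consecutive times contain an active time.

A vertex $X_t$ makes one step of $\Gamma$ at each active time, and stays in place otherwise. Let $Z_t=(\tau_t,X_t)$. The product of the stationary clock law and the uniform law is stationary for this chain. The probability that a time is active is at most
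$$
\frac{s}{1-(1-s)^\ell}+(1-s)^M.
$$
The first term tends to $1/\ell$ as $s\to0$. The entropy of one transition is at most the binary entropy of $s$, plus $\log D$ times the probability of an active time. We choose $s$ small and then $M$ large, independently of $n$, so that this entropy is at most $2\gamma+2\varepsilon$.

*Decay of correlations.* Write $f(\tau,x)=\bar f(\tau)+f^\circ(\tau,x)$, where $f^\circ$ has mean zero in $x$, and decompose $f'$ in the same way. Given the clock path, each $X_t$ is uniform, so the mixed covariances vanish. For $r\ge M$, the variables $\tau_0$ and $\tau_r$ are independent. At least $\lfloor r/\ell\rfloor$ steps of $\Gamma$ separate $X_0$ from $X_r$. Conditioning on the clock and applying the Cauchy–Schwarz inequality, we get
$$
|\mathrm{Cov}(f(Z_0),f'(Z_r))|\le\rho^{\lfloor r/\ell\rfloor}\|f\|_2\|f'\|_2\qquad(r\ge M).
$$
Together with the trivial bound for $r<M$, this proves (A3) for all $K\ge e^{\gamma M}$. This constant does not depend on $n$.

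*The labels.* Choose $\pi$ with $I(\pi)\ge\mathsf C-\varepsilon$. Draw the densities $g_z$ independently from $\pi$, one for each state, independently of the chain. Every realization is a system in $\mathcal M(K,\gamma)$. Write $\overline{\mathbb E}$ for expectation including the labels, and set
$$
d_1=\sum_g\pi(g)\int g\log g\,dy,\qquad d_0=\int g_\pi\log g_\pi\,dy\ge0.
$$
Then $d_1-d_0=I(\pi)$.

*The Bayes forecaster.* For fixed labels, $p_n(Y_1,\dots,Y_n)$ is at least the probability of the realized state path times $\prod_{t\le n}g_{Z_t}(Y_t)$. The entropy of that path is at most $\log((M+1)n^2)+n(2\gamma+2\varepsilon)$. With the notation of Section 7.2, $e_{n+1}\ge L_n/n$. Hence
$$
\overline{\mathbb E}\,e_{n+1}\ge d_1-2\gamma-2\varepsilon-\frac{\log((M+1)n^2)}n.
\tag{7.12}
$$

*The learner.* Let $E$ be the event that $Z_{n+1}\in\{Z_1,\dots,Z_n\}$. The clock strictly increases at inactive times. On $E$, therefore, $X_{n+1}$ equals the position of the walk $j$ moves earlier, for some $1\le j\le n$. Given the clock, each such event has probability $n^{-2}\operatorname{tr}\Gamma^j\le n^{-2}+\rho^j$. Hence
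$$
\mathbb P(E)\le\frac1n+\frac\rho{1-\rho}.
$$
Condition on $Z_1,\dots,Z_{n+1}$ and $Y_1,\dots,Y_n$, and let $v$ be the conditional density of $Y_{n+1}$. Any forecaster satisfies $\int v\log\widehat p_n\,dy\le\int v\log v\,dy\le\log B$. Outside $E$, the label of $Z_{n+1}$ has not been used, so $v=g_\pi$. Thus
$$
\overline{\mathbb E}\log\widehat p_n(Y_{n+1})\le d_0+\mathbb P(E)\log B.
\tag{7.13}
$$

The worst-case excess risk is at least its average over the labels. Subtracting (7.13) from (7.12) gives
$$
\liminf_{n\to\infty}R_n(\mathcal M(K,\gamma))\ge\mathsf C-2\gamma-4\varepsilon\qquad\text{for all }K\ge e^{\gamma M}.
$$
With (4.1), this proves (4.2). ∎

### 7.5 Proof of Theorem 4.2

Apply Lemma 7.3 with $\varepsilon=(2\gamma-\mathsf C)/2$, and take $\|\cdot\|=\|\cdot\|_\alpha$. Then $\|\varphi\|=1$, and (7.11) gives (2.2).

Choose $r_0$ with $2Ke^{-\nu\varepsilon r_0}\le1/2$, and put $H_0=e^{\nu r_0(\mathsf C+\varepsilon)}$. By (7.9),
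$$
\int_{\mathcal Y^{r_0}}\|T_yf\|\,dy\le\tfrac12\|f\|+H_0\|f\|_1.
$$
Iterating and using (2.1), we obtain the bound $2^{-j}\|f\|+2H_0\|f\|_1$ for length $jr_0$. By (7.9), fewer than $r_0$ further steps multiply this bound by at most $H_0(1+2K)$. This proves (2.3) for suitable $H$ and $\theta$. The rate follows from Theorem 3.2. ∎

### 7.6 Proof of Theorem 5.1

Take $\|f\|=\|f\|_1+V(f)$. Since $P\varphi=\varphi$, (A4) gives $V(\varphi)\le K/(1-\theta)$. Condition (2.2) is part of (A4).

Each $g_z$ integrates to one. Hence, for $z,z'$ in the cube,
$$
\int|g_{z'}(y)f(z')-g_z(y)f(z)|\,dy\le|f(z')-f(z)|+K|z'-z|\,|f(z)|.
$$
With the products extended by zero, this remains true when either point is outside the cube. Take $z'=z+t\mathbf e_i$, integrate over $z$, and divide by $|t|$. Fatou's lemma gives
$$
\int V\big(g_\cdot(y)f\big)\,dy\le V(f)+dK\|f\|_1.
$$
By (A4), it follows that
$$
\int_{\mathcal Y}V(T_yf)\,dy\le\theta V(f)+(d+1)K\|f\|_1.
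$$
Iterating and using (2.1) proves (2.3) with $H=1+(d+1)K/(1-\theta)$. The rate follows from Theorem 3.2. ∎

### 7.7 Proof of Theorem 6.1

**Running time.** The windows are counted in $O(n\log n)$ operations. The tables $\widehat u_j$ and $\widehat a_j$, for $j\le k$, have at most $n^{1/4}$ entries each, and each entry of $\widehat a_j$ is a sum of $O(k)$ terms. The function $\widetilde u_N$ is needed at only $|\mathcal Y|$ words. At each word, the recursion runs over its $N$ suffixes, with $O(k)$ terms for each suffix. This proves the bound on the number of operations.

**Estimation of the block density.** We use $u$ and $a$ from Section 7.3. Let $\delta=\sum_{j\le k}\|u_j-\widehat u_j\|_1$. By (7.3), indicators of two windows separated by $s$ observations have covariance at most $2H^3\theta^s$. Each empirical window frequency therefore has variance $\lesssim k/n$. Hence
$$
\mathbb E\delta\lesssim k\,n^{1/4}\sqrt{k/n}\lesssim n^{-1/5}.
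$$
Set
$$
\xi=50\delta+4\kappa^k/\eta,\qquad x=\sum_{j\le k}\|a_j-\widehat a_j\|_1,\qquad \omega=\max_{j\le N}\|u_j-\widetilde u_j\|_1.
$$
Suppose that $N\xi\le1/2$, so that $\delta\le1/10$. By the definition of $\widehat a$, identity (7.7) holds in degrees at most $k$ with $(\widehat u,\widehat a)$ in place of $(u',a')$. It gives $x\le5\delta(5+x)$, and so $x\le50\delta$. By (7.5), $\sum_j\|a_j-\widehat a_j\|_1\le\xi$.

By the definition of $\widetilde u$, identity (7.6) holds with $(\widetilde u,\widehat a)$ in place of $(u',a')$. It gives $\omega\le N\xi(1+\omega)$, and so $\omega\le2N\xi$.

The bound $\min(1,\omega)\le2N\xi$ is trivial when $N\xi>1/2$, so it always holds. Thus
$$
\mathbb E\min(1,\omega)\lesssim N(n^{-1/5}+\kappa^k)\lesssim1/N.
\tag{7.14}
$$

**Excess risk.** Since $L_m\le me_m$, inequalities (7.2) and (7.4) give $e_{n+1}-e_m\lesssim(\log m)/m$. It remains to bound $e_m-\mathbb E\log\widehat p_n(Y_{n+1})$.

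For large $n$, by (7.3), the joint law of the first half of the sample and $(Y_{n-m+2},\dots,Y_{n+1})$ is within $2H^3\theta^{n/4}$ in $L^1$ of the product of its marginals. Also, $|\log\widehat p_n|\le\log(m|\mathcal Y|)$. We may therefore work under the product law, at an exponentially small cost.

Condition on the first half of the sample. We have $\big\|p_m-|\widetilde u_N|\big\|_1\le\omega$. Normalizing in the last coordinate at most doubles this error. More precisely, the $L^1$ distance between $v$ and the true conditional density given the last $m-1$ observations, averaged over those observations, is at most $2\min(1,\omega)$. By (7.1), under the product law,
$$
e_m-\mathbb E\log\widehat p_n(Y_{n+1})\le\big(1+\log(m|\mathcal Y|)\big)\Big(2\,\mathbb E\min(1,\omega)+\frac2m\Big).
$$
With (7.14), this gives $\mathcal E(\widehat p_n)\lesssim(\log n)/N$. Since $N$ grows at least as a positive power of $n$, the theorem follows. ∎
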